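# Typical reconstruction limits of compressed sensing near full density: $L_p$-norm minimization and a 4/3 law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact reconstruction of an $N$-dimensional Bernoulli–Gaussian vector of density $\rho$ from $\alpha N$ Gaussian measurements by global minimization of a separable cost. We take $N\to\infty$ first and then let $\varepsilon=1-\rho$ tend to zero. In this limit the $L_1$-norm is known to allow a saving $1-\alpha\sim(2/\pi)\varepsilon^2$. For each fixed $0<p<1$ we determine the saving allowed by the $L_p$-norm, including its constant. Its order is $\varepsilon^{2/(2-p)}$ for $p>1/2$, $\varepsilon^{4/3}/\ln(1/\varepsilon)$ for $p=1/2$, and $\varepsilon^{(3-2p)/(2-p)}$ for $p<1/2$. Thus $p=1/2$ is the best fixed exponent in $(0,1]$. We then prove that no uniformly continuous separable cost, chosen independently of $\rho$, keeps a saving of order $\varepsilon^{4/3}[\ln(1/\varepsilon)]^{-2/3}$ for all small $\varepsilon$. Explicit costs do so when $2/3$ is replaced by any larger number.

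## 1. Introduction

Compressed sensing uses the zeros of a signal $x^0\in\mathbb R^N$ to recover it from $P<N$ linear measurements $Fx^0$. A standard scheme is

$$
\text{minimize }\sum_{i=1}^N f(x_i)\quad\text{subject to}\quad Fx=Fx^0. \tag{1}
$$

The choice $f(x)=|x|^p$ is called $L_p$-reconstruction.

Kabashima, Wadayama and Tanaka [1] applied the replica method to (1) for Gaussian $F$ and Bernoulli–Gaussian signals of density $\rho$. Their critical value of $\alpha=P/N$ is $\rho$ for $p=0$ and $1$ for $p=2$. For $p=1$ it is the weak threshold of Donoho and Tanner [2]. They also found that the replica symmetric solution for $p=0$ is unstable.

When the fraction of zeros $\varepsilon=1-\rho$ is small, the $L_1$ curve gives $1-\alpha_c\sim(2/\pi)\varepsilon^2$, whereas the discontinuous $L_0$ cost gives $1-\alpha_c=\varepsilon$. How much of this gap can a continuous cost close?

Much of the earlier work on $0<p<1$ suggests taking $p$ small. Guarantees that hold for all signals of a given sparsity can only improve as $p$ decreases [3], and the order of the number of measurements they require is known [4, 5]. A replica analysis predicted one noiseless transition for all $p<1$ [6]. Stojnic [7] gave one-sided bounds on thresholds. Wang, Xu and Tang [8] found sharp thresholds as $\alpha\to1$ when the amplitudes may depend on $F$. In that setting the density cannot exceed $2/3$ for $p<1$, so their result does not cover typical signals near $\rho=1$.

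This Letter answers the question for the model of [1] and a fixed cost. As $\varepsilon\to0$, the saving $1-\alpha_c$ has the following order.

| $p=0$ | $0<p<1/2$ | $p=1/2$ | $1/2<p<1$ | $p=1$ |
|---|---|---|---|---|
| $\varepsilon$ | $\varepsilon^{(3-2p)/(2-p)}$ | $\varepsilon^{4/3}/\ln(1/\varepsilon)$ | $\varepsilon^{2/(2-p)}$ | $\varepsilon^2$ |

Theorem 1 proves the three middle entries with explicit constants. The typical limit therefore depends on $p$, and it is not monotone in $p$. Theorem 2 shows that no fixed uniformly continuous cost improves the exponent $4/3$ for all small $\varepsilon$. Together with Theorem 3, it also identifies the critical power of the logarithm. The proofs do not use the replica method.

## 2. Problem setting

The components of $x^0$ are independent. Each is zero with probability $\varepsilon=1-\rho$ and standard Gaussian otherwise. The matrix $F$ is independent of $x^0$ and has $P=\lfloor\alpha N\rfloor$ rows of i.i.d. centred Gaussian entries. We put $\gamma=1-\alpha$ and $n=N-P$.

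The cost $f$ satisfies $f(0)=0$ and does not depend on $N$, $\alpha$ or $\rho$. Reconstruction *succeeds* if $x^0$ is the unique global minimizer of (1). An event holds *typically* if its probability tends to one as $N\to\infty$ at fixed $\alpha$ and $\rho$. Define

$$
\alpha_c^-=\sup\{\alpha:\text{(1) typically fails}\},\qquad
\alpha_c^+=\inf\{\alpha:\text{(1) typically succeeds}\}.
$$

Adding a row preserves success, so $\alpha_c^-\le\alpha_c^+$. We do not assume that they are equal.

The symbol $o(1)$ refers to a second limit $\gamma\to0$. Thus "typically $V=v+o(1)$" means that, for each $\eta>0$ and all sufficiently small $\gamma$, typically $|V-v|\le\eta$. Positive constants $c,C$ may change from line to line and are independent of $N,\gamma,\varepsilon$. The Euclidean norm is $|\cdot|$. The variables $X,Z$ are independent standard Gaussians with density $\varphi$, and $m_s=\mathbb E|Z|^s$.

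## 3. Analysis

The kernel of $F$ is a uniformly random $n$-dimensional subspace. We may therefore represent it as the range of an $N\times n$ matrix $G$ with independent standard Gaussian rows $g_i$. Success means that

$$
\Delta(w)=\frac1N\sum_{i=1}^N\big[f(x_i^0+g_i\cdot w)-f(x_i^0)\big] \tag{2}
$$

is positive for every $w\ne0$. We use three estimates of $\Delta$, which are derived in the appendices.

The first is a lower bound at all distances. Call a positive nondecreasing function $\sigma$ on $(0,\infty)$ a *gauge* with exponent $h\in(0,1]$ if

$$\sigma(st)\le C\max(s^h,s)\,\sigma(t)\qquad(s,t>0).$$

Call $f$ *regular* if it is even, is positive and $C^1$ on $(0,\infty)$, and satisfies $p_1\le xf'(x)/f(x)\le p_2$ there for some $0<p_1\le p_2<1$.

**Proposition 1.** *Let $f$ be regular, and let $\sigma$ be a gauge such that*

$$
\mathbb E\,[f(X+u)-f(X+u')]^2\le\sigma(|u-u'|)^2\qquad(u\ne u'). \tag{3}
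$$

*There are $c,C$ with the following property. If $\varepsilon\le1/2$ and $\gamma\le c\varepsilon$, then typically $\Delta(w)>0$ for all $|w|\ge1$, and*

$$
\Delta(w)\ge c\,\varepsilon f(t)+c\,t^2-C\sqrt\gamma\,\sigma(t)\quad\text{for all }0<t=|w|\le1. \tag{4}
$$

The second estimate is exact at the critical distance. Fix $0<p<1$, put $H=\min(1,p+\frac12)$, and define $\tau$ and $B_p>0$ by

$$
(\tau,\;B_p^2)=
\begin{cases}
\big(\gamma^{1/(3-2p)},\;A_p\,e_H^2\big), & p<1/2,\\[2pt]
\big(\sqrt{\gamma\ln(1/\gamma)},\;1/(4\sqrt{2\pi})\big), & p=1/2,\\[2pt]
\big(\sqrt\gamma,\;p^2m_{2p-2}\big), & p>1/2,
\end{cases} \tag{5}
$$

where

$$
A_p=\frac{m_{2p+1}}{\sqrt{2\pi}}\int_{\mathbb R}\big(|u+1|^p-|u|^p\big)^2du,
\qquad
e_H^2=\frac{(2-H)^{2-H}}{H\,(2-2H)^{1-H}}. \tag{6}
$$

In all three cases $\gamma=o(\tau^{2-p})$.

**Proposition 2.** *Let $f(x)=|x|^p$ with $0<p<1$, and let $\gamma\to0$ with $\varepsilon/\tau^{2-p}\to\lambda\in(0,\infty)$. For each $R>1$, typically and uniformly in $r\in[1/R,R]$,*

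$$
\tau^{-2}\min_{|w|=r\tau}\Delta(w)=U_\lambda(r)+o(1),\qquad
U_\lambda(r)=m_p\Big(\lambda r^p+\frac p2r^2\Big)-B_pr^H. \tag{7}
$$

The terms of $U_\lambda$ are the cost of moving the zeros, the mean cost of moving the other components, and the gain from choosing the best direction. For $p\ge1/2$ the gain comes from a linear random field.

For $p<1/2$ the gain comes from components close to zero, which produce a fractional Brownian field of Hurst index $H$. On a sphere this field is a spin glass with full replica symmetry breaking, and $e_H$ is its ground-state energy. Random potentials of this type were studied in [9]. In fixed dimension, the same balance of drift and roughness gives the nonstandard rates of M-estimators [10]. A related correspondence between empirical risks and spherical spin glasses is discussed in [11].

The third estimate needs no assumption on the shape of $f$. Put

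$$f_t(x)=\mathbb Ef(x+tZ),\qquad J(t)=\mathbb E\,f_t'(X)^2.$$

**Proposition 3.** *Let $f$ be uniformly continuous and not constant. There are $c,C,t_1$ such that $J(t)\ge c$ for $0<t\le t_1$, and*

$$
1-\alpha_c^-\le \frac{Ct^2}{J(t)}\quad\text{whenever }\;t\le t_1,\;\;\varepsilon\le\tfrac12,\;\;\varepsilon|f_t(0)|\le t^2. \tag{8}
$$

## 4. Results

### 4.1. $0<p<1$

Define

$$
\nu_p=\frac{2(2-H)}{2-p},\qquad
D_p=\frac{2(H-p)}{p(2-H)},\qquad
C_p=\left(\frac{p(2-p)\,m_p}{2(H-p)B_p}\right)^2D_p^{\nu_p}.
$$

**Theorem 1.** *Fix $0<p<1$ in the setting of Section 2. For $L_p$-reconstruction, both $1-\alpha_c^-$ and $1-\alpha_c^+$ are asymptotic, as $\varepsilon\to0$, to*

$$
\gamma_p(\varepsilon)=
\begin{cases}
C_p\,\varepsilon^{(3-2p)/(2-p)}, & 0<p<1/2,\\[2pt]
\frac34C_{1/2}\,\varepsilon^{4/3}/\ln(1/\varepsilon), & p=1/2,\\[2pt]
C_p\,\varepsilon^{2/(2-p)}, & 1/2<p<1.
\end{cases} \tag{9}
$$

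Numerically, $\frac34C_{1/2}\approx7.2$. As $p\to1$ we have $C_p\to2/\pi$, in agreement with the $L_1$ curve.

*Proof.* Let $\gamma\to0$ with $\varepsilon/\tau^{2-p}\to\lambda\in(0,\infty)$. Appendix A shows that (3) holds with

$$
\sigma(t)=Ct^H\quad(p\ne\tfrac12),\qquad \sigma(t)=Ct\sqrt{\ln(e+1/t)}\quad(p=\tfrac12). \tag{10}
$$

These are gauges with exponent $h=(p+H)/2>p$, and $\sqrt\gamma\,\sigma(\tau)\le C\tau^2$. For $|w|=r\tau\le1$, eq. (4) gives

$$\tau^{-2}\Delta(w)\ge c\lambda r^p+cr^2-C\max(r^h,r).$$

Hence, for a large fixed $R$, typically $\Delta(w)>0$ for all $w\neq0$ with $|w|/\tau\notin[1/R,R]$.

By Proposition 2, reconstruction then typically succeeds for small $\gamma$ if $\lambda>\lambda_c$, and typically fails if $\lambda<\lambda_c$. Here

$$\lambda_c=\max_{r>0}\Big(\frac{B_p}{m_p}r^{H-p}-\frac p2r^{2-p}\Big).$$

The maximizer $r_c$ satisfies

$$r_c^{2-H}=\frac{2(H-p)B_p}{p(2-p)m_p},\qquad \lambda_c=\frac{r_c^{2-p}}{D_p}.$$

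Thus $\varepsilon=\lambda_c\tau^{2-p}$ is equivalent to $\tau^{2(2-H)}=C_p\varepsilon^{\nu_p}$. The left side equals $\gamma$ for $p\ne1/2$ and $\gamma\ln(1/\gamma)$ for $p=1/2$. Taking $\gamma=a\gamma_p(\varepsilon)$ with $a$ fixed therefore gives $\lambda=a^{-1/\nu_p}\lambda_c$. This yields success for $a<1$ and failure for $a>1$. ∎

The proof also gives the error in the failure phase. For $\lambda<\lambda_c$, the function $r^{1-p}U_\lambda'(r)$ is strictly convex in $r^{H-p}$. So $U_\lambda$ has a unique global minimizer $r_\lambda$, and $r_\lambda\to r_c$ as $\lambda\uparrow\lambda_c$. Typically $N^{-1}|Gw|^2=(1+o(1))|w|^2$ for all $w$, so every solution of (1) has mean square error $\tau^2(r_\lambda^2+o(1))$. To leading order, the error jumps at the transition from zero to $(D_p\varepsilon)^{2/(2-p)}$.

### 4.2. General continuous costs

**Theorem 2.** *In the setting of Section 2, every fixed uniformly continuous cost $f$ satisfies*

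$$
\liminf_{\varepsilon\to0}\;\frac{1-\alpha_c^-}{\varepsilon^{4/3}\,[\ln(1/\varepsilon)]^{-2/3}}=0. \tag{11}
$$

This covers every continuous cost that is concave and nondecreasing in $|x|$, including the log-sum, capped $L_1$, SCAD and minimax concave penalties.

*Proof.* A constant cost always fails, so assume that $f$ is not constant. Put $\mu(t)=f_t(0)$ and $M(t)=\sup_{0<s\le t}|\mu(s)|$. Then $M(t)\to0$ as $t\to0$.

*Step 1: a cost that is steep at zero has large $J$.* We claim that

$$
\int_{2a}^1\mu'(t)^2dt\le CJ(a)\qquad(0<a\le\tfrac12). \tag{12}
$$

For $t\in[2a,1]$ put $s=\sqrt{t^2-a^2}$. Then $\mu(t)=\mathbb Ef_a(sZ)$, so

$$\mu'(t)=\frac ts\,\mathbb E[Zf_a'(sZ)],\qquad 1\le \frac ts=\frac{ds}{dt}\le2.$$

For $z\ne0$ we have $\int_0^1f_a'(sz)^2ds\le J(a)/(|z|\varphi(z))$. By Minkowski's integral inequality, the square root of the left side of (12) is at most $2J(a)^{1/2}\int(|z|\varphi(z))^{1/2}dz$. This proves (12).

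*Step 2: a large saving forces small $J$.* Suppose that (11) is false. Then, for some $\varepsilon_0\le1/2$,

$$1-\alpha_c^-\ge c\,\varepsilon^{4/3}[\ln(1/\varepsilon)]^{-2/3}\quad\text{for all }\varepsilon\le\varepsilon_0.$$

Apply (8) with $\varepsilon=\min(\varepsilon_0,t^2/M(t))$. The right side of (8) tends to zero with $t$. So for small $t$ we must have $\varepsilon=t^2/M(t)\ge t^2$, and therefore

$$
J(t)^{3/2}\le C\,\frac{M(t)^2}{t}\,\ln\frac1t. \tag{13}
$$

Define nonnegative numbers by

$$a_j^2=\int_{2^{-j-1}}^{2^{-j}}\mu'(t)^2dt,\qquad S_j=1+\sum_{i=0}^{j-1}a_i^2,\qquad b_j=2^{j/2}M(2^{-j}).$$

For all large $j$,

$$
S_j^{3/2}\le Cjb_j^2,\qquad b_j\le\sum_{i\ge j}2^{-(i-j)/2}a_i. \tag{14}
$$

The first inequality combines (12), (13) and $J\ge c$. The second follows from $\mu(0+)=0$ and the Cauchy–Schwarz inequality.

*Step 3: the inequalities (14) are incompatible.* Since $M$ is monotone, $b_{i+1}\le2^{(i+1-j)/2}b_j$ for $i\ge j$. Hence

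$$a_i\le S_{i+1}^{1/2}\le Ci^{1/3}2^{(i-j)/3}b_j^{2/3}.$$

Substitution in (14) gives $b_j\le Cj^{1/3}b_j^{2/3}$. Therefore $b_j\le Cj$ and

$$
S_j\le Cj^2. \tag{15}
$$

Cauchy–Schwarz applied to (14) also gives $b_j^2\le C\sum_{i\ge j}2^{-(i-j)/2}a_i^2$. Sum this over $m\le j<2m$, and use (14) on the left and (15) on the right:

$$cS_m^{3/2}\le C(S_{3m}-S_m)+C\sum_{i\ge3m}2^{-(i-2m)/2}\,i^2.$$

The last sum tends to zero and $S_m\ge1$. Thus $S_{3m}\ge S_m+cS_m^{3/2}$ for all large $m$. It follows that $S_{3^k}\to\infty$, and then that $S_{3^{k+1}}/S_{3^k}\to\infty$. This contradicts (15). ∎

### 4.3. Costs approaching the bound

**Theorem 3.** *Fix $2/3<\theta\le4/3$ and let*

$$f(x)=|x|^{1/2}\big[\ln(e^4+1/|x|)\big]^{-3\theta/4},\qquad f(0)=0.$$

*This cost is uniformly continuous. In the setting of Section 2 it satisfies, for some $c>0$ and all sufficiently small $\varepsilon$,*

$$1-\alpha_c^+\ge c\,\varepsilon^{4/3}[\ln(1/\varepsilon)]^{-\theta}.$$

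*Proof.* Differentiation gives $1/2\le xf'(x)/f(x)\le3/4$ for $x>0$. So $f$ is regular, and hence subadditive and uniformly continuous. Since $3\theta/2>1$, the function $f'^2$ is integrable near zero. It is bounded elsewhere, so (3) holds with $\sigma(t)=Ct$ (Appendix A).

The right side of (4) is then positive for $t\ge t_*=C'\sqrt\gamma$, where $C'$ is a large constant. For $t\le t_*$,

$$f(t)/t\ge f(t_*)/t_*\ge c\,\gamma^{-1/4}[\ln(1/\gamma)]^{-3\theta/4}.$$

The right side of (4) is positive in this range too, provided that $\varepsilon\ge C\gamma^{3/4}[\ln(1/\gamma)]^{3\theta/4}$. This condition holds for $\gamma=c\varepsilon^{4/3}[\ln(1/\varepsilon)]^{-\theta}$ with $c$ small, as does the hypothesis of Proposition 1. ∎

## 5. Summary and discussion

For nearly dense Bernoulli–Gaussian signals, a fixed uniformly continuous cost can improve the $L_1$ saving from order $\varepsilon^2$ to $\varepsilon^{4/3}$, up to a logarithm whose critical power is $2/3$. It cannot do better for all small $\varepsilon$. Among the $L_p$-norms with $0<p\le1$, only $p=1/2$ reaches the exponent $4/3$. As $p\to0$ the exponent tends to $3/2$, although the exponent of $L_0$ itself is $1$.

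The $L_1$ limit does not depend on the law of the non-zero components [1]. This property fails for every $0<p<1$. If those components equal $\pm1$, then for a fixed $w$ of length $t$, $\Delta(w)$ converges in probability to

$$\varepsilon m_pt^p+\rho\,(\mathbb E|1+tZ|^p-1).$$

The bracket equals $-p(1-p)t^2/2+o(t^2)$ as $t\to0$. So for small $\varepsilon$, $L_p$-reconstruction of such signals typically fails at every $\alpha<1$.

The results concern global minimizers and do not supply an efficient algorithm. Theorem 2 asserts failure along a sequence of densities. It does not apply to costs that are discontinuous, non-separable or tuned to $\rho$.

## Appendix A. Derivation of eq. (4)

We use the Bernstein, Efron–Stein, Sudakov–Fernique and Dudley inequalities in their standard forms [12].

**Chaining lemma.** *Let $Q_1,\dots,Q_N$ be independent random continuous functions on $\mathbb R^n$ that vanish at $0$, and put $Y=N^{-1}\sum_i(Q_i-\mathbb EQ_i)$. Suppose that $\sigma,\omega$ are gauges with exponent $h$ and that, for all integers $q\ge2$,*

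$$\frac1N\sum_i\mathbb E|Q_i(w)-Q_i(w')|^q\le q!\,\sigma(d)^2\omega(d)^{q-2},\qquad d=|w-w'|.$$

*For each $t>0$ and large $N$, with probability at least $1-e^{-n}$, all $w,w'$ in the ball of radius $t$ satisfy*

$$
|Y(w)-Y(w')|\le C\,(d/t)^{h/2}\big(\sqrt\gamma\,\sigma(t)+\gamma\,\omega(t)\big). \tag{A.1}
$$

*The constant depends only on $h$ and the gauge constants.*

*Proof.* Let $T_j$ be a $2^{-j}t$-net of the ball with at most $(3\cdot2^j)^n$ points. Consider the pairs in $T_j\cup T_{j+1}$ at distance at most $2^{2-j}t$. Apply Bernstein's inequality to each pair with failure probability $e^{-Cn(j+1)}$. With probability at least $1-e^{-n}$, for every $j\ge0$, all these increments are at most

$$C(j+1)2^{-jh}\big(\sqrt\gamma\,\sigma(t)+\gamma\,\omega(t)\big).$$

If $2^{-l}t<d\le2^{1-l}t$, join $w$ and $w'$ through their nearest points in $T_l,T_{l+1},\dots$, and sum over $j\ge l$. ∎

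Let $f$ be regular. On $(0,\infty)$, $f$ increases and $f(x)/x$ decreases. Consequently $f$ is a gauge, and

$$|f(x+u)-f(x)|\le f(u),\qquad f(st)\ge\min(1,s)f(t),\qquad f(x+u)-f(x)\ge-\frac{f(x)}{|x|}|u|.$$

Condition on a support whose fraction of zeros is within $N^{-1/3}$ of $\varepsilon$, which is typical. Write $t=|w|$.

*Zero components.* Their contribution to $\Delta(w)$ is at least

$$f(t)\,N^{-1}\sum_{i:\,x_i^0=0}\min(1,|g_i\cdot w|/t).$$

Apply (A.1) to this normalized sum on the unit ball, with $\sigma(d)=C\sqrt\varepsilon\,d$ and $\omega(d)=d$. Its mean on the unit sphere is at least $c\varepsilon$, and its deviation is at most $C(\sqrt{\gamma\varepsilon}+\gamma)$. When $\gamma/\varepsilon$ is small, the zeros therefore typically contribute at least $c\varepsilon f(t)$ for every $w$.

*Non-zero components.* Each has mean contribution $\mathbb Ef(\sqrt{1+t^2}X)-\mathbb Ef(X)$. Since $f(sx)\ge s^{p_1}f(x)$ for $s\ge1$, this is at least $ct^2$ for $t\le1$ and at least $cf(t)$ for $t\ge1$.

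Let $Q_i$ be the summand in (2) at a non-zero site, and let $Y$ be the centred, normalized sum over these sites. Write $g_i\cdot(w-w')=dZ$. The increment of $Q_i$ is at most $(1+|Z|)f(d)$ in absolute value. By (3), its second moment given $g_i$ is at most $C(1+|Z|)^2\sigma(d)^2$. Hence

$$
\mathbb E|Q_i(w)-Q_i(w')|^q\le Cq!\,\sigma(d)^2f(d)^{q-2}. \tag{A.2}
$$

This also holds with $f$ in place of $\sigma$. Put $K=3/(1-p_2)$ and apply (A.1) at $O(\ln N)$ dyadic radii. Typically,

$$|Y(w)|\le C\big(\sqrt\gamma\,\min\{\sigma(t),f(t)\}+\gamma f(t)\big)\qquad(N^{-K}\le t\le N).$$

This proves Proposition 1 in that range.

For $t>N$, the contribution of the zeros alone exceeds $N^{-1}\sum_if(x_i^0)$, which is typically bounded. For $t<N^{-K}$, note that typically $\|G\|\le3\sqrt N$ and every non-zero $|x_i^0|$ is at least $N^{-2}$. The non-zero sites then contribute at least $-CN^2t\ge-Cf(t)/N$. The zeros dominate both this term and $t^2$. This completes the proof. ∎

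*Verification of (3).* Put $d=|u-u'|$.

- If $f'^2$ is integrable near zero and bounded elsewhere, Jensen's inequality gives the bound $d^2\sup_a\mathbb Ef'(X+a)^2\le Cd^2$. This covers $p>1/2$ and Theorem 3.
- For $p<1/2$, bounding $\varphi$ by $\varphi(0)$ and rescaling gives $Cd^{2p+1}$, because the integral in (6) converges.
- For $p=1/2$, integrating $(|y\pm d|^{1/2}-|y|^{1/2})^2\le\min(d,d^2/|y|)$ against a bounded probability density gives $Cd^2\ln(e+1/d)$.

## Appendix B. Derivation of eq. (7)

Keep the conditioning and notation of Appendix A. Apply (A.1) to the zeros with $\sigma(d)=C\sqrt\varepsilon\,d^p$ and $\omega(d)=d^p$. By homogeneity and $\gamma=o(\varepsilon)$, they typically contribute $\varepsilon(m_p+o(1))|w|^p$ uniformly in $w$. Each non-zero site has mean $m_p[(1+|w|^2)^{p/2}-1]$. These facts give the first two terms of $U_\lambda$. It remains to show that, typically and uniformly in $r$,

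$$
\tau^{-2}\min_{|v|=r}Y(\tau v)=-B_pr^H+o(1). \tag{B.1}
$$

By (A.1), (A.2) and (10), the function $\tau^{-2}Y(\tau v)$ typically has a Hölder bound on $|v|\le R$ that is independent of $N$ and $\gamma$. It therefore suffices to treat one fixed $r$. We may also replace the sphere by an $\eta$-net $T$ of it, and let $\eta\to0$ last. Here $\ln|T|\le Cn$, and constants may now depend on $r$ and $\eta$.

**The case $p\ge1/2$.** Let $\psi(x)=f'(x)\mathbf 1_{|x|>\tau}$, and put $L=N^{-1}\sum_i\psi(x_i^0)g_i$. Given $x^0$, this vector is isotropic Gaussian. As $N\to\infty$, $|L|^2$ converges in probability to $\gamma\rho\,\mathbb E\psi(X)^2$.

For $p>1/2$ we have $\mathbb E\psi^2\to p^2m_{2p-2}$. For $p=1/2$ we have $\mathbb E\psi^2\sim\frac12\varphi(0)\ln(1/\tau)$. In both cases, typically $|L|=\tau(B_p+o(1))$. Thus the linear function $L\cdot w$ has the minimum required by (B.1).

Write $z=g_i\cdot v$. The remainder at site $i$ is $\tau^pk(x_i^0/\tau,z)$, where

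$$k(u,z)=|u+z|^p-|u|^p-zf'(u)\mathbf 1_{|u|>1}.$$

We have $|k|\le2(1+|z|)$ everywhere, and $|k|\le Cz^2|u|^{p-2}$ for $|u|\ge2(1+|z|)$. Hence $\int k^2du\le C(1+|z|)^3$, and the $q$th absolute moment of the remainder is at most $q!\,C^q\tau^{pq+1}$ for $q\ge2$. Bernstein's inequality and a union bound give, typically,

$$\max_{v\in T}|Y(\tau v)-\tau L\cdot v|\le C\big(\sqrt\gamma\,\tau^{p+1/2}+\gamma\tau^p\big)=o(\tau^2).$$

This proves (B.1) for $p\ge1/2$.

**The case $p<1/2$.** We use Lindeberg's replacement method, in the form familiar from spin glasses [13]. For a non-zero site put $V_i(v)=\mathbb EQ_i(\tau v)-Q_i(\tau v)$. Let $\widetilde V_i$ be independent centred Gaussian vectors, indexed by $T$, with the same covariance. For fixed $b>0$ set $\beta=b\gamma/\tau^2=b\tau^{1-2p}$ and

$$\Phi(V)=\frac1{\beta N}\ln\sum_{v\in T}\exp\Big(\beta\sum_iV_i(v)\Big).$$

This differs from $\max_TN^{-1}\sum_iV_i$ by at most $C\tau^2/b$, and the same holds for $\widetilde V$.

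By (A.2), both $V_i(v)$ and $\widetilde V_i(v)$ have $q$th absolute moments at most $q!\,C^q\tau^{pq+1}$. Since $\beta\tau^p\to0$, both satisfy, for small $\gamma$,

$$
\mathbb E\,|V_i(v)|^qe^{2\beta|V_i(v)|}\le C\tau^{pq+1}\qquad(q=2,3). \tag{B.2}
$$

Replace the vectors one at a time. Let $\langle\cdot\rangle$ be the Gibbs average on $T$ with site $i$ omitted, and put $\Psi(s)=\ln\langle e^{s\beta V_i}\rangle$. The expectations of $\Psi'(0)$ and $\Psi''(0)$ are unchanged when $V_i$ is replaced by $\widetilde V_i$. For $0\le s\le1$, Jensen's inequality and Chebyshev's association inequality give

$$|\Psi'''(s)|\le8\beta^3\big\langle|V_i|^3e^{\beta|V_i|}\big\rangle\big\langle e^{\beta|V_i|}\big\rangle\le8\beta^3\big\langle|V_i|^3e^{2\beta|V_i|}\big\rangle.$$

Taylor's formula and (B.2) now yield

$$|\mathbb E\Phi(V)-\mathbb E\Phi(\widetilde V)|\le C\beta^2\tau^{3p+1}=Cb^2\tau^{3-p}=o(\tau^2).$$

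Omitting site $i$ changes $\Phi$ by at most $N^{-1}\langle|V_i|e^{\beta|V_i|}\rangle$. The Efron–Stein inequality and (B.2) therefore give $\operatorname{Var}\Phi(V)\le C/N$. Since $b$ is arbitrary, typically

$$
-\min_{v\in T}Y(\tau v)=\mathbb E\max_{v\in T}\frac1N\sum_i\widetilde V_i(v)+o(\tau^2). \tag{B.3}
$$

We next identify the Gaussian field. For $v,v'\in T$ put $z=g_i\cdot v$ and $z'=g_i\cdot v'$. The means of $Q_i$ at $\tau v$ and $\tau v'$ agree, so

$$\mathbb E[\widetilde V_i(v)-\widetilde V_i(v')]^2=\tau^{2H}\,\mathbb E\int(|u+z|^p-|u+z'|^p)^2\varphi(\tau u)\,du.$$

With $\varphi(0)$ in place of $\varphi(\tau u)$, the expectation on the right equals $A_p|v-v'|^{2H}$. The error in this replacement is at most

$$4\,\mathbb E\int(|u+rZ|^p-|u|^p)^2\,[\varphi(0)-\varphi(\tau u)]\,du.$$

This is independent of $v,v',n$ and tends to zero by dominated convergence.

Let $W$ be the centred Gaussian field with $W(0)=0$ and $\mathbb E[W(v)-W(v')]^2=|v-v'|^{2H}$. If the increment variances of two centred Gaussian fields on $T$ differ by at most $\delta$, their expected maxima differ by at most $\sqrt{\delta\ln|T|}$. To see this, add i.i.d. Gaussian noise of variance $\delta/2$ to either field and apply the Sudakov–Fernique inequality. Since $\sqrt\gamma\,\tau^H=\tau^2$, the right side of (B.3) is

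$$\tau^2\Big(\sqrt{A_p/n}\;\mathbb E\max_TW+o(1)\Big).$$

By Dudley's inequality, replacing $T$ by the sphere changes $n^{-1/2}\,\mathbb E\max W$ by an amount that vanishes with $\eta$, uniformly in $n$. By scaling and Appendix C, the value on the sphere tends to $e_Hr^H$. This proves (B.1). ∎

## Appendix C. Treatment of the spherical spin glass

We use the zero-temperature Crisanti–Sommers formula [14, 15]. Let $\xi$ be a polynomial of degree at least two with nonnegative coefficients. Let $W$ be a centred Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\xi(v\cdot v')$. Then

$$
\lim_{n\to\infty}\frac{\mathbb E\max W}{\sqrt n}=\frac12\inf_\zeta\Big\{\xi'(0)\zeta(0)+\int_0^1\Big(\xi''(q)\zeta(q)+\frac1{\zeta(q)}\Big)dq\Big\}. \tag{C.1}
$$

The infimum is over positive, continuous, concave, nonincreasing functions on $[0,1]$. The linear term of $\xi$ acts as an external field. The optimizer below is of the full replica symmetry breaking type found in those papers. We give the argument because our $\xi$ is singular at $1$.

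On the unit sphere, the field of Appendix B has covariance

$$\xi(q)=1-2^{H-1}(1-q)^H=\sum_{k\ge0}c_kq^k,\qquad c_k\ge0.$$

Let $\xi_K$ be its truncation at degree $K$, and split $W$ into the corresponding independent parts. The increments of the discarded part have variance at most $\min(|v-v'|^{2H},4\sum_{k>K}c_k)$. By Dudley's inequality, its effect on $n^{-1/2}\,\mathbb E\max W$ tends to zero as $K\to\infty$, uniformly in $n$. It remains to find the limit of (C.1) for $\xi_K$.

The ratio $\xi'(q)/q$ is smallest at $q_0=1/(2-H)$, where it equals $\xi''(q_0)$. The function $\zeta_*(q)=\xi''(\max(q,q_0))^{-1/2}$ is concave and nonincreasing. Insert $\zeta_*+\delta$ in (C.1), let $\delta\to0$, and use $\xi_K''\le\xi''$. This gives the upper bound

$$
q_0\sqrt{\xi''(q_0)}+\int_{q_0}^1\sqrt{\xi''(q)}\,dq. \tag{C.2}
$$

For the lower bound put $\ell_K=\min_{0<q\le q_0}\xi_K'(q)/q$. Then $\ell_K\to\xi''(q_0)$, because $\xi_K'/\xi'\to1$ uniformly on $[0,q_0]$. Every nonnegative nonincreasing $\zeta$ satisfies

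$$\xi_K'(0)\zeta(0)+\int_0^{q_0}\xi_K''\zeta\ge\ell_K\int_0^{q_0}\zeta.$$

Indeed, this holds for indicators of intervals $[0,q]$ with $q\le q_0$, and extends by superposition. The arithmetic–geometric mean inequality now bounds (C.1) below by $q_0\sqrt{\ell_K}+\int_{q_0}^1\sqrt{\xi_K''}$, which converges to (C.2). Finally, (C.2) equals

$$\sqrt{2^{H-1}H(1-H)}\;(1-q_0)^{H/2}\Big(\frac1{1-H}+\frac2H\Big)=e_H.\qquad∎$$

## Appendix D. Derivation of eq. (8)

Uniform continuity gives, for each $\eta>0$,

$$
|f(x)-f(y)|\le\eta+C_\eta|x-y|. \tag{D.1}
$$

It follows that $f_t'$ is bounded and that $f_t\to f$ uniformly as $t\to0$. The identity

$$t^2f_t''(x)=\mathbb E\big[(f(x+tZ)-f(x))(Z^2-1)\big]$$

also gives $t^2\|f_t''\|_\infty\to0$.

Choose $a,b$ with $f(a)\ne f(b)$. Cauchy–Schwarz gives $|f_t(a)-f_t(b)|^2\le CJ(t)$, so $J(t)\ge c$ for small $t$. Moreover, $\mathbb Ef_t(X)$ is a smooth function of the variance $1+t^2$. Hence $|\mathbb Ef_t(X)-\mathbb Ef(X)|\le C_0t^2$ for $t\le1$.

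Set $K=2C_0+6$ and $s=Kt^2/J(t)$. For small $t$ we have $s\|f_t''\|_\infty\le1$, and Taylor's formula gives

$$
\mathbb Ef_t\big(X-sf_t'(X)\big)-\mathbb Ef(X)\le C_0t^2-\tfrac12sJ(t)=-3t^2. \tag{D.2}
$$

Define $u_i=-sf_t'(x_i^0)$ at non-zero sites and $u_i=0$ elsewhere. Then $|u|^2/N\to\rho s^2J(t)$. Choose $\gamma$ so that

$$\frac\gamma{1-\gamma}=\frac{\rho s^2J(t)}{t^2}.$$

In particular, $\gamma\le K^2t^2/J(t)$.

Let $\Pi$ be the orthogonal projector onto $\ker F$. The kernel vector $|u|^2\,\Pi u/(u\cdot\Pi u)$ has the form $u+v$ with $v\perp u$. Given $x^0$, rotational invariance makes the direction of $v$ uniform in $u^\perp$. Since $u\cdot\Pi u/|u|^2\to\gamma$, we have $|v|^2/N\to t^2$ in probability. We can therefore couple $v$ to a standard Gaussian vector $z$, independent of $x^0$, so that $|v-tz|^2/N\to0$ in probability.

By (D.1), the law of large numbers and (D.2), the excess cost per component of the feasible vector $x^0+u+v$ converges in probability to

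$$\varepsilon f_t(0)+\rho\big[\mathbb Ef_t(X-sf_t'(X))-\mathbb Ef(X)\big]\le t^2-3\rho t^2<0.$$

Reconstruction thus typically fails at $\alpha=1-\gamma$, which proves (8). ∎
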